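\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Kbar}{\overline{\mathbb{K}}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Gal}{\operatorname{Gal}}

\title{On the equations needed to decompose binary forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

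\begin{document}
\maketitle

\begin{abstract}
The rank $r$ of a binary form of degree $D$ is the least number of $D$-th powers of linear forms needed to express it. To find such an expression one has to solve polynomial equations. Bender, Faug\`ere, Perret and Tsigaridas showed that a single equation of degree $\min(r,D-r+1)$ suffices. Working in characteristic zero, we ask how far this degree can be lowered, and how many additional terms it costs to lower it further.

Let $\nu$ be $r$, $D/2$ or $D-r$, according to whether $r$ is smaller than, equal to, or larger than $D/2+1$. Suppose that we may solve successive equations of degree at most $d\ge2$. Then every form can be decomposed with $r$ terms if $d\ge\nu$, and with at most $D+1-d$ terms if $d<\nu$. For $d\neq3$ these lengths are optimal for the generic form of rank $r$. We deduce the list of pairs $(D,r)$ for which a minimal decomposition can always be found by radicals. For the form of degree $D\ge9$ with indeterminate coefficients, the shortest decomposition by radicals has exactly $D-3$ terms.

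If all the equations must have coefficients in the base field, the worst case over all fields and forms behaves differently. The bound $D-r+1$ is optimal for $D/2+1\le r\le(3D+1)/5$. It is not optimal for $2D/3<r\le D-3$, where the exact value is $D-r$. For the other ranks above $D/2+1$ we determine the value up to one.
\end{abstract}

\section{Introduction}

Decomposing a symmetric tensor amounts to writing a homogeneous polynomial as a short sum of powers of linear forms. Even when the polynomial has rational coefficients, the linear forms usually do not. An exact algorithm therefore has a rational part, which we measure by counting field operations, and an irrational part, in which it solves polynomial equations. This paper is about the irrational part in the case of two variables.

\paragraph{Binary form decomposition}
Let $\K$ be a field of characteristic zero, let $D\ge2$, and consider a non-zero form
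\[
f(x,y)=\sum\nolimits_{i=0}^D\tbinom Di a_ix^iy^{D-i},\qquad a_i\in\K .
\]
A \emph{decomposition of length $\ell$} over an extension $\LL$ of $\K$ is an identity
\begin{equation}\label{eq:dec}
f(x,y)=\sum\nolimits_{j=1}^\ell\lambda_j(\alpha_jx+\beta_jy)^D,\qquad \lambda_j,\alpha_j,\beta_j\in\LL,
\end{equation}
whose \emph{points} $(\alpha_j:\beta_j)\in\PP^1$ are distinct. We write $\rk_\LL(f)$ for the least such $\ell$. The \emph{rank} of $f$ is $r=\rk_{\Kbar}(f)$, and the decompositions of length $r$ are \emph{minimal}. If $2r\le D+1$ there is only one minimal decomposition. Otherwise there are infinitely many, and some may be easier to compute than others.

\paragraph{Previous work}
Sylvester's theorem identifies the decompositions with the square-free polynomials in the kernels of certain Hankel matrices; see \citet{helmke}, \citet{comas} and \citet{reznick}. \citet{bfpt} compute such a polynomial $Q\in\K[x,y]$ of degree $r$ in softly linear time. They choose it so that its irreducible factors have degree at most
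\begin{equation}\label{eq:old}
\min(r,\,D-r+1),
\end{equation}
which bounds the algebraic degree of the problem in the sense of \citet{bajaj}. They prove that \eqref{eq:old} is tight when the decomposition is unique. In the non-unique case they prove tightness for $(D,r)=(2p-2,p)$ with $p$ prime.

\citet{reznick} and \citet{rt} study how $\rk_\LL(f)$ depends on $\LL$. Reznick shows that $\rk_\K(f)\le D$, and that two different decompositions with non-zero coefficients have total length at least $D+2$. It follows that a sum of $m<(D+1)/2$ conjugate powers has no decomposition of length less than $D+2-m$ over a field that does not contain its points \citep[Corollaries~4.3 and~4.7, Theorem~4.10]{reznick}. This concerns forms of rank $m$, whose minimal decomposition is unique. For general forms of even degree, he remarks that it is unclear whether to expect a minimal decomposition over the base field.

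A decomposition is also a quadrature formula for the moments $a_i$. In this language, \citet{su} and \citet{matsumura} rule out short formulas with rational nodes for particular classical moment sequences. Over finite fields, \citet{bagshaw} studies the related problem of representing a residue class by a square-free polynomial with small factors.

\paragraph{Formulation of the problem}
We ask which equations have to be solved in order to decompose a form of degree $D$ and rank $r$. We consider two models.

In the first one, equations are solved one after the other, and each may involve the roots of the previous ones, as in the root computation trees of \citet{bdeg}. Let $\K_d\subset\Kbar$ be the union of all the finite towers over $\K$ whose steps have degree at most $d$. It is a field over which every polynomial of degree at most $d$ splits. Let $\K_{\rm rad}$ be the field of the elements expressible by radicals over $\K$. The classical formulas give $\K_3=\K_4\subset\K_{\rm rad}$. We want to know $\rk_{\K_d}(f)$ and $\rk_{\K_{\rm rad}}(f)$.

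The second model is the one of \citet{bfpt}, where the equations have coefficients in $\K$. The \emph{algebraic degree} $\delta(f)$ is the least $d$ such that the points of some minimal decomposition are the roots of a form $Q\in\K[x,y]$ whose irreducible factors have degree at most $d$. Let $\delta(D,r)$ be the maximum of $\delta(f)$ over all the fields $\K$ of characteristic zero and all the forms of degree $D$ and rank $r$.

\paragraph{Main results}
For $1\le r\le D$, define
\begin{equation}\label{eq:nu}
(\nu,\kappa)=
\begin{cases}
(r,\ 0)&\text{if }2r\le D+1,\\
(D/2,\ 1)&\text{if }2r=D+2,\\
(D-r,\ 2)&\text{if }2r\ge D+3.
\end{cases}
\end{equation}
The number $\nu$ equals \eqref{eq:old} in the first two cases and is smaller by one in the third.

In the first model we determine the worst case for every degree and rank (Theorem~\ref{thm:tower}). For $d=2$ and for $d\ge4$, the largest value of $\rk_{\K_d}(f)$ is
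\[
r\quad\text{if }d\ge\nu,\qquad\qquad D+1-d\quad\text{if }d<\nu .
\]
The generic form of rank $r$, whose base field is a field of rational functions, attains it. For radicals the answer is the same as for $d=4$. Hence a minimal decomposition by radicals always exists if and only if $r\le4$, or $r\ge D-4$ and $(D,r)\ne(9,5),(10,6)$. A formula by radicals for the general form of degree $D\ge9$ needs $D-3$ terms, asymptotically twice the rank (Corollary~\ref{cor:rad}).

In the second model the answer depends on the ratio $r/D$ (Theorem~\ref{thm:delta}):
\[
\delta(D,r)=
\begin{cases}
D-r+1&\text{if }D/2+1\le r\le(3D+1)/5,\\
D-r&\text{if }2D/3<r\le D-3.
\end{cases}
\]
So \eqref{eq:old} is tight in the first range. In the second range, Algorithm~\ref{alg} improves on it for every input, and the improved bound is attained over $\QQ$. For $D/2+1<r\le(3D+1)/5$ the two models are provably different; here the lower bound uses the generic form. For every even $D$, the integer forms with $\delta(f)=D/2$ have density one (Proposition~\ref{prop:Q}). For $D\ge4$ this answers Reznick's remark negatively over $\QQ$.

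We do not settle the second model completely. For the remaining ranks above $D/2+1$ we only prove that $\delta(D,r)$ is $D-r$ or $D-r+1$.

The lower bounds adapt two known ideas. The first is to obstruct solvable points through the Galois action on a special fiber, as \citet{pal} does for curves. Our special fibers are Reznick's sums of conjugate powers. The second is to differentiate along vector fields of low degree on a universal family, as \citet{clemens}, \citet{ein} and \citet{voisin} do for general hypersurfaces. Our hypersurfaces are singular and have few moduli, so we construct the vector fields and control the singularities directly.

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} collects the known results that we use. Section~\ref{sec:alg} contains the constructions behind the upper bounds. Section~\ref{sec:compl} proves the lower bounds, for successive equations (Section~\ref{sec:tower}) and for the algebraic degree (Section~\ref{sec:delta}), and gives the arithmetic cost of Algorithm~\ref{alg} (Section~\ref{sec:arith}).

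\paragraph{Notation}
We identify a form $G$ of degree $k$ with the polynomial $G(x)=G(x,1)$, and we denote by $V_k$ the space of polynomials of degree at most $k$. Roots, greatest common divisors and square-freeness of elements of $V_k$ refer to the form, so they take the point $(1:0)$ into account. A prime denotes the derivative with respect to $x$. A property holds for \emph{general} parameters if it holds on a non-empty Zariski open subset of an affine space over $\Kbar$. Such a subset contains points with coordinates in $\K$. The symmetric group is $\Sym_m$, and $\mathtt M(D)$ is the cost of multiplying polynomials of degree $D$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Kernel polynomials}

Let $\Lambda$ be the linear form on $V_D$ given by $\Lambda(x^i)=a_i$. For $k\le D$, we call $Q\in V_k$ a \emph{kernel polynomial} if $\Lambda(QG)=0$ for all $G\in V_{D-k}$. Equivalently, its coefficient vector is in the kernel of the Hankel matrix $(a_{i+j})_{i\le D-k,\,j\le k}$.

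\begin{proposition}[Sylvester; see {\citealp[Theorem~2.1, Corollary~2.2]{reznick}}]\label{prop:syl}
Let $Q=\prod_{j=1}^\ell(\beta_jx-\alpha_jy)$ be square-free, with $\alpha_j,\beta_j\in\LL$ and $\ell\le D$. Then \eqref{eq:dec} holds for some $\lambda_j\in\LL$ if and only if $Q$ is a kernel polynomial.
\end{proposition}

\begin{proposition}[see {\citealp[Sections~2.2 and~3]{bfpt}}]\label{prop:ker}
There are coprime forms $P_v,P_w\in\K[x,y]$ of degrees $N_1+1\le N_2+1$, with $N_1+N_2=D$, such that over any extension of $\K$ the kernel polynomials are the forms of degree at most $D$ in the ideal $(P_v,P_w)$. The rank is $N_1+1$ if $P_v$ is square-free, and $N_2+1$ otherwise.
\end{proposition}

In all three cases of \eqref{eq:nu} this gives $\deg P_v=\nu+\kappa$. If $\kappa=2$, then $P_v$ has a multiple root and $\deg P_w=r$.

\subsection{Linear systems and valuations}

We use Bertini's theorem on the projective line, in characteristic zero.

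\begin{proposition}\label{prop:bertini}
If the elements of a linear subspace of $V_k$ have no common root, then a general element is square-free and has no root in a given finite set.
\end{proposition}

\begin{proposition}[see {\citealp[Chapters~3 and~5]{ep}}]\label{prop:val}
Let $\cO$ be a valuation ring of $\K$ with residue field $k$, and let $\LL/\K$ be a finite Galois extension. Then $\cO$ extends to a valuation ring $\cO'$ of $\LL$. Its residue field $k'$ is normal over $k$, and the stabilizer of $\cO'$ in $\Gal(\LL/\K)$ maps onto $\operatorname{Aut}(k'/k)$. If $\alpha\in\cO'$ has residue $\bar\alpha$, then $[k(\bar\alpha):k]\le[\K(\alpha):\K]$.
\end{proposition}

\section{The Algorithms}\label{sec:alg}

We give three ways of producing a square-free kernel polynomial whose roots are easy to find. The first prescribes as many roots as linear algebra allows. The other two gain one more degree by exploiting the multiple root of $P_v$.

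\subsection{Prescribing roots}

For $d=N_1$ the following lemma is due to \citet[Section~4.1.1]{bfpt} and gives \eqref{eq:old}. Their argument also applies to longer decompositions.

\begin{lemma}\label{lem:interp}
Let $1\le d\le N_1$ and $\ell=D+1-d$. There is a square-free kernel polynomial of degree $\ell$ in $\K[x,y]$ with at least $\ell-d$ roots in $\PP^1(\K)$.
\end{lemma}

\begin{proof}
Let $V$ be the space of kernel polynomials of degree $\ell$. As $\ell\ge N_2+1$, its elements have no common root, and its dimension is $(\ell-N_1)+(\ell-N_2)=k+1$, where $k=\ell-d$. Vanishing at $k$ general points determines an element of $\PP(V)$. This defines a rational map from $\mathbb A^k$ to $\PP(V)$ over $\K$. Its fibers are finite, so it is dominant. By Proposition~\ref{prop:bertini}, the image of a general point of $\K^k$ is square-free.
\end{proof}

\subsection{Solving successive equations}

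\begin{proposition}\label{prop:towerup}
If $2r\ge D+3$ and $d\ge\max(2,D-r)$, then $\rk_{\K_d}(f)=r$.
\end{proposition}

\begin{proof}
Here $\nu=D-r$ and $N_1=\nu+1$. If $\nu\le1$, then $N_1\le2$ and Lemma~\ref{lem:interp}, applied with $N_1$, suffices. So let $\nu\ge2$. A multiple root of $P_v$ has degree at most $(\nu+2)/2\le\nu$ over $\K$. After a change of coordinates over $\K_d$, we can assume that $y^2$ divides $P_v$.

Let $C$ be a product of $r-\nu-2$ pairwise non-proportional linear forms over $\K_d$, coprime to $P_v$. The ideal $(C,P_v)$ contains every form of degree $r$. So there is a form $W$ of degree $\nu+2$ with $CW\equiv P_w \pmod{P_v}$, and $W$ is coprime to $P_v$. Every form
\[
Q_\gamma=C\cdot(W-\gamma P_v)
\]
is a kernel polynomial of degree $r$, and it is square-free for all but finitely many $\gamma$. It is enough to find infinitely many $\gamma\in\K_d$ for which $W-\gamma P_v$ has two distinct roots in $\K_d$, because the remaining factor has degree $\nu\le d$.

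We have $\deg W(x)=\nu+2$ and $\deg P_v(x)\le\nu$. Hence the symmetric polynomial
\[
\Gamma(x_1,x_2)=\frac{W(x_1)P_v(x_2)-W(x_2)P_v(x_1)}{x_1-x_2}
\]
has total degree at most $2\nu+1$. So $\Gamma(\sigma+z,\sigma-z)$, which is even in $z$, has degree at most $\nu$ in $z^2$. For all but finitely many $\sigma\in\QQ$ it is not the zero polynomial, and then its roots $z$ lie in $\K_d$.

We claim that $x_1+x_2$ is non-constant on some component of the curve $\Gamma=0$. The rational function $\varphi=W/P_v$ has degree $\nu+2$, so above a general $x_1$ the curve has $\nu+1\ge2$ points. If the claim were false, the curve would contain two different lines $x_1+x_2=\mathrm{const}$. Then $\varphi$ would be invariant under two different reflections, and so under a non-zero translation. This is impossible in characteristic zero.

On that component $x_1+x_2$ takes all but finitely many values. Therefore $\Gamma$ has infinitely many zeros $(x_1,x_2)\in\K_d^2$. Only finitely many have $x_1=x_2$, since $\Gamma(x,x)=W'P_v-WP_v'\neq0$. Each of them satisfies $\varphi(x_1)=\varphi(x_2)$, and each value of $\varphi$ comes from finitely many pairs. So $\gamma=\varphi(x_1)$ takes infinitely many suitable values.
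\end{proof}

\subsection{Computing a polynomial $Q$ with smaller factors}

The polynomial $Q_\gamma$ above need not have coefficients in $\K$. When the rank is large enough we can stay over $\K$. In this subsection we assume $2D/3<r\le D-3$, that is,
\[
\nu=D-r\ge3\quad\text{and}\quad r\ge2\nu+1 .
\]
Then $2r\ge D+3$. We choose coordinates over $\K$ such that $y$ does not divide $P_v$, and we set $R=\K[x]/(P_v)$. Each element of $R$ has a unique representative in $V_{\nu+1}$. The kernel polynomials of degree $r$ are the elements of $V_r$ whose class in $R$ is a scalar multiple of the unit $P_w$.

The idea is to find $\eta\in R\setminus\K$ with $\eta^2\in\K$. If we multiply one factor of a kernel polynomial by $1-\varepsilon\eta$ and another by $1+\varepsilon\eta$, the class of the product changes only by a scalar. We spend the free parameter $\varepsilon$ on one more rational root.

Write $P_v=U^2T$ with $U$ of maximal degree. As $P_v$ is not square-free, $\deg U\ge1$. If $\deg U=1$, then $P_v$ has exactly one multiple root. This root is in $\K$ and has multiplicity $m\in\{2,3\}$.

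\begin{algorithm}[h]
\caption{\textsc{SmallFactors}}\label{alg}
\textbf{Input:} $P_v$ and $P_w$ for a form with $2D/3<r\le D-3$.\\
\textbf{Output:} A square-free kernel polynomial of degree $r$, as a product of factors of degree at most $\nu$.
\begin{enumerate}
\item Let $C$ be a product of $r-2\nu-1$ general linear forms.
\item If $\deg U\ge2$, choose a general $B_0\in V_\nu$ and set $B_1=UT\in V_\nu$.

Otherwise write $P_v=P_1P_2$ with $P_1=U^m$, choose general $\mu_1\in V_{\nu-m}$ and $\mu_2\in V_{m-2}$, and set $B_0=\mu_1P_1+\mu_2P_2$ and $B_1=\mu_1P_1-\mu_2P_2$.
\item Let $\eta=B_1/B_0\in R$. Compute $A_0,A_1\in V_{\nu+1}$ with $A_0=P_w/(B_0C)$ and $A_1=\eta A_0$ in $R$.
\item Choose a general $x_0\in\K$ and set $\varepsilon=A_0(x_0)/A_1(x_0)$.
\item Return $Q=(x-x_0)\cdot\dfrac{A_0-\varepsilon A_1}{x-x_0}\cdot(B_0+\varepsilon B_1)\cdot C$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:eta}
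For general choices in steps 1 and 2, the polynomials $B_0$ and $C$ are units of $R$, we have $\eta\notin\K$ and $\eta^2\in\K$, the forms $B_0$ and $B_1$ are coprime, and $C\cdot\gcd(A_0,A_1)$ is square-free.
\end{lemma}

\begin{proof}
A general $C$ is square-free and coprime to $P_v$.

Assume first that $k=\deg U\ge2$. A general $B_0$ is coprime to $B_1$ and to $P_v$. Then $\eta\ne0$ and $\eta^2=0$. We have $A_1=\rho\,UT$, where $\rho\in V_{k-1}$ is determined by
\[
\rho\equiv P_w/(B_0^2C)\pmod U .
\]
As $A_0$ is coprime to $P_v$, the form $\gcd(A_0,A_1)$ divides $\rho$. Every unit of $\Kbar[x]/(U)$ is a square, and $\nu\ge k-1$. So the map $B_0\mapsto\rho$ is dominant onto $V_{k-1}$, and $\rho C$ is square-free for general $B_0$.

Now assume that $\deg U=1$. Note that $m\le3\le\nu$. For general $\mu_1$ and $\mu_2$, the forms $\mu_1P_1$ and $\mu_2P_2$ are coprime. Then $B_0$ is coprime to $B_1$ and to $P_v$. Moreover $\eta\equiv-1\pmod{P_1}$ and $\eta\equiv1\pmod{P_2}$, so $\eta\notin\K$ and $\eta^2=1$. We have $A_0-A_1=2\rho P_2$, where $\rho\in V_{m-1}$ is determined by
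\[
\rho\,\mu_2\,C\equiv P_w/P_2^2\pmod{P_1}.
\]
Again $\gcd(A_0,A_1)$ divides $\rho$. It is an open condition that $\rho C$ is square-free, so it suffices to meet it once over $\Kbar$. If the form $\mu_2C$ has degree zero, then $m=2$ and $\rho C$ is linear. Otherwise $\rho\mu_2C$ is a form of some degree $k\ge m$. Consider the elements of $V_k$ that are congruent modulo $P_1$ to a scalar multiple of $P_w/P_2^2$. They include the multiples of $P_1$ and a form coprime to $P_1$, so they have no common root. By Proposition~\ref{prop:bertini}, some square-free element of $V_k$ is congruent to $P_w/P_2^2$. Factoring it over $\Kbar$ as $\rho\mu_2C$ gives the required choice.
\end{proof}

\begin{proposition}[Correctness of Algorithm~\ref{alg}]\label{prop:deltaup}
If $2D/3<r\le D-3$, then Algorithm~\ref{alg} is correct for general choices. In particular, $\delta(f)\le D-r$.
\end{proposition}

\begin{proof}
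For every $\varepsilon\in\K$, the form $Q=(A_0-\varepsilon A_1)(B_0+\varepsilon B_1)\,C$ has degree $r$, and its class in $R$ is $(1-\varepsilon^2\eta^2)P_w$. So it is a kernel polynomial.

The rational functions $\varphi_A=A_0/A_1$ and $\varphi_B=-B_0/B_1$ are not constant, because $\eta\notin\K$. They are different, because $A_0B_1+A_1B_0=2\eta A_0B_0\ne0$ in $R$. Counted with multiplicity, the roots of $Q$ are those of $C\cdot\gcd(A_0,A_1)$ together with the fibers $\varphi_A^{-1}(\varepsilon)$ and $\varphi_B^{-1}(\varepsilon)$. For all but finitely many $\varepsilon$, these fibers are reduced, disjoint, and avoid the roots of $C\cdot\gcd(A_0,A_1)$. Then $Q$ is square-free by Lemma~\ref{lem:eta}. As $\varphi_A$ is not constant, this excludes finitely many $x_0$. Finally, $x_0$ is a root of $A_0-\varepsilon A_1\in V_{\nu+1}$, and $C$ is a product of linear forms.
\end{proof}

\paragraph{Example}
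Let $f=45x^2y^8+504x^5y^5+180x^8y^2-10x^9y$, so that
\[
(a_0,\dots,a_{10})=(0,0,1,0,0,2,0,0,4,-1,0).
\]
With $S=x^3-2y^3$ we have $P_v=y^2S$ and $P_w=xS^2+y^7$. The rank is $7$ and the bound \eqref{eq:old} is $4$. In these coordinates the construction gives the kernel polynomials $(xS+\gamma y^4)(\gamma S+y^3)$. For $\gamma=-3$ the first factor vanishes at $(-1:1)$. Up to sign we obtain
\[
Q=(x+y)\,(x^3-x^2y+xy^2-3y^3)\,(3x^3-7y^3),
\]
and so $\delta(f)\le3$. \hfill$\Diamond$

\section{Complexity}\label{sec:compl}

\subsection{Lower bounds for successive equations}\label{sec:tower}

\subsubsection{The generic form of rank $r$}

Fix $(D,r)$ with $\nu\ge1$. We consider a family of forms with parameters $s_1,\dots,s_\nu$, $c_0,\dots,c_{\nu-1}$ and $u_1,\dots,u_\kappa$. Let $S=x^\nu+s_1x^{\nu-1}+\dots+s_\nu$, and extend $(c_i)$ by the linear recurrence with characteristic polynomial $S$. Set
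\[
a_i=c_i\quad(0\le i\le D-\kappa),\qquad a_{D+1-j}=c_{D+1-j}+u_j\quad(1\le j\le\kappa).
\]
The $a_i$ are polynomials in the parameters, with integer coefficients. If $S$ has distinct roots $\theta_1,\dots,\theta_\nu$, then $c_i=\sum_j\gamma_j\theta_j^i$ for unique $\gamma_j$. For $H=\sum H_ix^i\in V_D$ we get
\begin{equation}\label{eq:Lambda}
\Lambda(H)=\sum_{j=1}^\nu\gamma_jH(\theta_j)+\sum_{j=1}^\kappa u_jH_{D+1-j}.
\end{equation}
We call the parameters \emph{admissible} if the $\theta_j$ are distinct, all the $\gamma_j$ are non-zero, and $u_\kappa\neq0$ when $\kappa>0$. General parameters are admissible.

\begin{lemma}\label{lem:rank}
For admissible parameters the form has rank $r$, and we can take $P_v=y^\kappa S$.
\end{lemma}

\begin{proof}
By \eqref{eq:Lambda}, $y^\kappa S$ is a kernel polynomial. Its degree $N=\nu+\kappa$ satisfies $2N\le D+2$. Suppose that $Q\neq0$ is a kernel polynomial of degree $N-1$. Then $\Lambda(QG)=0$ for all the forms $G$ of degree $D-N+1\ge N-1$. Taking for $G$ a power of $y$ times $y^\kappa S/(x-\theta_jy)$ gives $Q(\theta_j)=0$. So $S$ divides $Q$, and $Q=y^iQ_0$ with $i<\kappa$ and $Q_0(1,0)\ne0$. Taking for $G$ a power of $x$ times $y^{\kappa-1-i}$ gives $u_\kappa Q_0(1,0)=0$, a contradiction.

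Hence $N_1+1=N$. By Proposition~\ref{prop:ker} the rank is $N$ if $\kappa\le1$, and $D+2-N$ if $\kappa=2$. In both cases it equals $r$.
\end{proof}

\begin{definition}
The \emph{generic form} $f_{D,r}$ of degree $D$ and rank $r$ is the member of this family whose parameters are indeterminates. Its base field is $\K=\QQ(s,c,u)$.
\end{definition}

When $\kappa=2$, this definition normalizes the double root of $P_v$ to be $(1:0)$. We can recover the $s_i$ from $a_0,\dots,a_{2\nu-1}$ by solving a non-singular Hankel system, so $\K=\QQ(a_0,\dots,a_D)$. For $r=\lfloor D/2\rfloor+1$ there are $D+1$ parameters, and $f_{D,r}$ is the form with indeterminate coefficients.

\subsubsection{Reduction of a decomposition}

\begin{lemma}\label{lem:red}
Let $\cO$ be a valuation ring of $\K$ that contains the $a_i$, and let $k$ be its residue field. Assume that
\[
\bar a_i=\sum\nolimits_{j=1}^m g_j\vartheta_j^i\qquad(0\le i\le D),
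\]
where the $g_j\in\bar k$ are non-zero and the $\vartheta_j$ are the roots of a separable irreducible $T\in k[x]$ of degree $m$. Consider a decomposition of $f$ of length $\ell\le D+1-m$ over a finite Galois extension $\LL$ of $\K$. Then one of its points has degree at least $m$ over $\K$, and the Galois group of $T$ is a subquotient of $\Gal(\LL/\K)$.
\end{lemma}

\begin{proof}
Take $\cO'$ and $k'$ as in Proposition~\ref{prop:val}. Scale each $(\alpha_j,\beta_j)$ so that both entries are in $\cO'$ and one of them is a unit, and let $Q=\prod_j(\beta_jx-\alpha_j)$. By Proposition~\ref{prop:syl}, $\Lambda(x^iQ)=0$ for $0\le i\le D-\ell$, and so for $0\le i<m$. Reducing these equations gives $\sum_jg_j\bar Q(\vartheta_j)\vartheta_j^i=0$. This is a Vandermonde system, so $\bar Q(\vartheta_j)=0$ for all $j$.

Thus each $\vartheta_j$ is the residue of $\alpha/\beta$ for some point $(\alpha:\beta)$ of the decomposition. In particular, $T$ splits over $k'$. Both claims now follow from Proposition~\ref{prop:val}.
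\end{proof}

\begin{corollary}\label{cor:gen}
Let $1\le m\le\nu$. Every decomposition of $f_{D,r}$ of length at most $D+1-m$, over a finite Galois extension $\LL$ of its base field $\K$, has a point of degree at least $m$. Moreover, $\Sym_m$ is a subquotient of $\Gal(\LL/\K)$.
\end{corollary}

\begin{proof}
Choose a monic $T\in\QQ[x]$ of degree $m$ with Galois group $\Sym_m$ and roots $\vartheta_j$. Consider the rational values of the parameters given by $S=x^{\nu-m}T$, $c_i=\sum_j\vartheta_j^i$ and $u=0$. Expanding the elements of $\K$ as iterated Laurent series around these values, we obtain a valuation ring with residue field $\QQ$ in which each parameter reduces to its value. Lemma~\ref{lem:red} applies to it.
\end{proof}

\begin{theorem}\label{thm:tower}
Let $f$ be a form of degree $D$ and rank $r$ over a field $\K$ of characteristic zero. Let $\nu$ be as in \eqref{eq:nu}, and let $d\ge2$.
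\begin{enumerate}
\item If $d\ge\nu$, then $\rk_{\K_d}(f)=r$.
\item If $d<\nu$, then $\rk_{\K_d}(f)\le D+1-d$. If moreover $d\ne3$, equality holds for $f=f_{D,r}$.
\item If $\nu\le4$, then $\rk_{\K_{\rm rad}}(f)=r$. If $\nu\ge5$, then $\rk_{\K_{\rm rad}}(f)\le D-3$, with equality for $f=f_{D,r}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) If $\kappa=0$, then $P_v$ is square-free of degree $\nu$ and splits over $\K_d$. If $\kappa=1$, we apply Lemma~\ref{lem:interp} with $N_1=\nu$. If $\kappa=2$, we apply Proposition~\ref{prop:towerup}.

(2) We have $d\le\nu-1\le N_1$, so Lemma~\ref{lem:interp} gives the upper bound. Suppose that $f_{D,r}$ has a decomposition of length at most $D-d$ over $\K_d$. It is defined over a finite tower with steps of degree at most $d$. The group $G$ of the Galois closure of this tower embeds in an iterated wreath product of copies of $\Sym_d$. By Corollary~\ref{cor:gen} with $m=d+1$, the group $\Sym_{d+1}$ is a subquotient of $G$. For $d=2$ this is impossible, as $G$ is a $2$-group. For $d\ge4$, the alternating group on $d+1$ letters is simple, so it would be a subquotient of $\Sym_d$. But its order exceeds $d!$.

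(3) The upper bounds follow from $\K_4\subset\K_{\rm rad}$. A decomposition by radicals is defined over a solvable Galois extension. So Corollary~\ref{cor:gen} with $m=5$ gives the lower bound.
\end{proof}

\begin{corollary}\label{cor:rad}
All the forms of degree $D$ and rank $r$, over all the fields of characteristic zero, have a minimal decomposition by radicals if and only if
\[
r\le4,\qquad\text{or}\qquad r\ge D-4\ \text{ and }\ (D,r)\notin\{(9,5),(10,6)\}.
\]
For $D\ge9$, the shortest decomposition by radicals of the form with indeterminate coefficients has length $D-3$.
\end{corollary}

\begin{proof}
By \eqref{eq:nu}, the displayed condition is equivalent to $\nu\le4$. We always have $r\le D+1-\nu$, so $\nu\ge5$ implies $r<D-3$. For the form with indeterminate coefficients, $\nu=\lceil D/2\rceil$.
\end{proof}

\subsection{Algebraic degree of the problem}\label{sec:delta}

\subsubsection{Lower bounds over $\QQ$}

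\begin{proposition}\label{prop:Q}
For every $(D,r)$ with $\nu\ge1$, there is a form over $\QQ$ of degree $D$ and rank $r$ such that every minimal decomposition has a point of degree at least $\nu$. If $D$ is even, the proportion of the vectors $a\in\ZZ^{D+1}$ with $\max|a_i|\le X$ for which $\delta(f)=D/2$ tends to one as $X\to\infty$.
\end{proposition}

\begin{proof}
Take a prime $p$ and a monic irreducible $T\in\FF_p[x]$ of degree $\nu$, with roots $\vartheta_j$. The integer parameters that satisfy $S\equiv T$, $c_i\equiv\sum_j\vartheta_j^i$ and $u\equiv0$ modulo $p$ are Zariski dense, so some of them are admissible. As $r\le D+1-\nu$, Lemmas~\ref{lem:rank} and~\ref{lem:red} prove the first claim.

Let $D=2\nu$. The vectors with $\det(a_{i+j})_{i,j\le\nu}\ne0$ have density one. For them $r=\nu+1$, and $\delta(f)\le\nu$ by \eqref{eq:old}. By Lemma~\ref{lem:red}, equality holds if, for some prime $p$, the reduction of $a$ is a non-zero solution of a recurrence with an irreducible characteristic polynomial $T\in\FF_p[x]$ of degree $\nu$. There are $(1+o(1))p^\nu/\nu$ such monic $T$, and each has $p^\nu-1$ non-zero solutions. These solutions already differ in their first $2\nu$ terms, since the difference of two of them satisfies a recurrence of order $2\nu$. So they make up a proportion $\varrho_p\sim1/(\nu p)$ of $\FF_p^{D+1}$. By the Chinese remainder theorem, the vectors that meet this condition at no prime have upper density at most $\prod_p(1-\varrho_p)=0$.
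\end{proof}

\subsubsection{An equation for the cofactor}

When $\kappa=2$, reduction gives the lower bound $\nu$, while \eqref{eq:old} is $\nu+1$. Passing to a completion cannot close this gap for our family. Indeed, let $\mu$ be split, square-free and coprime to $P_v=y^2S$. By Hensel's lemma, over a complete field the kernel polynomial $\mu P_v+\varepsilon P_w$ has factors of degree at most $\max(2,\nu)$ for small $\varepsilon$. We need a global argument.

Let $f=f_{D,r}$ with $2r\ge D+3$, put $e=r-\nu$, and assume that $e<\nu$. Until the end of Lemma~\ref{lem:div} we suppose that $\delta(f)\le\nu$. Our aim is to deduce that $\nu\le2e-2$.

Let $Q=q_0x^r+q_1x^{r-1}+\cdots$ be a square-free kernel polynomial over $\K$ whose irreducible factors have degree at most $\nu$. By Corollary~\ref{cor:gen}, one of them has degree exactly $\nu$. Applying \eqref{eq:Lambda} to $QS$ and to $QS/(x-\theta_j)$, we obtain
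\[
u_1q_0+u_2(q_1+s_1q_0)=0,\qquad \gamma_jS'(\theta_j)Q(\theta_j)+u_2q_0=0 .
\]
If $q_0=0$, then $q_1=0$ and $y^2$ divides $Q$. So we can take $q_0=1$. The elements
\[
t:=q_1-s_1=-\frac{u_1}{u_2}-2s_1,\qquad
\omega_j:=\frac{Q(\theta_j)}{S'(\theta_j)}=-\frac{u_2}{\gamma_jS'(\theta_j)^2}
\]
do not depend on $Q$. We have $\K=F_0(t)$, where $F_0=\QQ(s,c,u_2)$. The polynomial $S$ is irreducible over $F_0$, and its splitting field is
\[
F=\QQ(u_2,\theta_1,\dots,\theta_\nu,\omega_1,\dots,\omega_\nu).
\]
By counting transcendence degrees, these $2\nu+1$ generators and $t$ are algebraically independent.

Write $Q=AB$ over $\K$, with $\deg A=\nu$. We scale
\[
B=b_0x^e+b_1x^{e-1}+\dots+b_e
\]
so that the $b_i$ lie in $F_0[t]$ and have no common factor. Put $B_j=B(\theta_j)$ and $B_j'=B'(\theta_j)$. The polynomial $b_0A$ is monic, its second coefficient is $q_1-b_1/b_0$, and the residue of $b_0A/S$ at $\theta_j$ is $b_0\omega_j/B_j$. Summing the residues gives
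\begin{equation}\label{eq:main}
\sum_{j=1}^\nu\frac{b_0\,\omega_j}{B_j}+\frac{b_1}{b_0}=t .
\end{equation}

Let $h=\deg_tB$ and $h_0=\deg_tb_0$. By \eqref{eq:main}, $h\ge1$. The coefficient of $t^h$ in $B$ is a non-zero element of $F_0[x]$ of degree less than $\nu$, so it vanishes at no $\theta_j$. Hence
\begin{equation}\label{eq:degBj}
\deg_tB_j=h\qquad(1\le j\le\nu).
\end{equation}

\subsubsection{Differentiating the equation}

We construct a non-zero determinant $J\in F[t]$ that has small degree and is divisible by $b_0B_1\cdots B_\nu$.

From now on $V_e$ has coefficients in $F(t)$. For $\phi\in V_e$, let $\phi_0$ and $\phi_1$ be the coefficients of $x^e$ and $x^{e-1}$. The differential of the left side of \eqref{eq:main} with respect to $B$ is the linear form
\[
\cL(\phi)=\sum_{j}\omega_j\frac{\phi_0B_j-b_0\,\phi(\theta_j)}{B_j^2}+\frac{\phi_1b_0-b_1\phi_0}{b_0^2}.
\]
Clearly $\cL(B)=0$. A derivation $\partial$ of $F(t)$ acts on $V_e$ coefficientwise, and
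\begin{equation}\label{eq:chain}
\partial(B_j)=(\partial B)(\theta_j)+B_j'\,\partial\theta_j .
\end{equation}
Applying $\partial$ to \eqref{eq:main}, we therefore get
\begin{equation}\label{eq:diff}
\cL(\partial B)=\partial t-\sum_j\frac{b_0}{B_j}\,\partial\omega_j+\sum_j\frac{b_0\,\omega_jB_j'}{B_j^2}\,\partial\theta_j .
\end{equation}
In particular $\cL(\partial_tB)=1$. For $1\le j\le\nu$ and $z\in\QQ$, consider the derivations
\begin{gather*}
X_j=B_j\,\partial_{\omega_j}+b_0\,\partial_t,\qquad
Y_j=B_j\,\partial_{\theta_j}+\omega_jB_j'\,\partial_{\omega_j},\\
Z_z=B'(z)\,\partial_t+\sum_j\frac{B(z)\,\partial_{\theta_j}+\omega_jB'(z)\,\partial_{\omega_j}}{\theta_j-z},
\end{gather*}
which preserve $F[t]$, and the Bezoutian
\[
E_z(x)=\frac{B(z)B'(x)-B'(z)B(x)}{x-z}.
\]
We have $(E_z)_0=0$ and $(E_z)_1=-b_0B'(z)$. Let $\mathcal G$ be the set of all the polynomials $X_jB$, $Y_jB$ and $Z_zB+E_z$.

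\begin{lemma}\label{lem:span}
The set $\{B\}\cup\mathcal G$ spans the kernel of $\cL$.
\end{lemma}

\begin{proof}
By \eqref{eq:diff}, $\cL(X_jB)=\cL(Y_jB)=0$. By \eqref{eq:diff} and the definition of $\cL$,
\[
\cL(Z_zB)=B'(z)+\sum_j\frac{b_0\,\omega_j}{B_j^2}\cdot\frac{B(z)B_j'-B'(z)B_j}{\theta_j-z}=-\cL(E_z).
\]
So the span $V$ of $\{B\}\cup\mathcal G$ lies in $\ker\cL$.

Each $Z_z$ is an $F(t)$-linear combination of $\partial_t$, the $X_j$ and the $Y_j$. Hence $V+F(t)\,\partial_tB$ contains every $Z_zB$, and so every $E_z$. As $B$ is square-free, the B\'ezout matrix of $B$ and $B'$ is invertible, which means that the $E_z$ span $V_{e-1}$. Together with $B$ they span $V_e$. Thus $V$ has codimension at most one.
\end{proof}

Choose $\phi^{(2)},\dots,\phi^{(e)}\in\mathcal G$ that form a basis of $\ker\cL$ together with $B$. For $\chi\in V_e$, let
\[
\Delta(\chi)=\det\big(B,\phi^{(2)},\dots,\phi^{(e)},\chi\big),\qquad J=\Delta(\partial_tB),
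\]
where the rows of the determinant are the coefficient vectors. The linear forms $\Delta$ and $\cL$ have the same kernel. So $J$ is a non-zero element of $F[t]$, and
\begin{equation}\label{eq:prop}
\Delta(\chi)=J\cdot\cL(\chi)\qquad\text{for all }\chi\in V_e .
\end{equation}

\begin{lemma}\label{lem:deg}
We have $\deg_tJ\le(2e-1)h+h_0-1$.
\end{lemma}

\begin{proof}
The row $B$ has degree $h$ in $t$, each row $\phi^{(i)}$ has degree at most $2h$, and the row $\partial_tB$ has degree at most $h-1$. These bounds add up to $2eh-1$. In the column of $x^e$ the entries have degrees at most $h_0$, $h+h_0$ and $h_0-1$, respectively. Each of them is smaller by $h-h_0$ than the bound for its row.
\end{proof}

\begin{lemma}\label{lem:div}
The product $b_0B_1\cdots B_\nu$ divides $J$ in $F[t]$.
\end{lemma}

\begin{proof}
Let $g=\gcd(b_0,b_1)$. We call $\phi\in V_e$ \emph{logarithmic} if its coefficients are in $F[t]$ and there is a derivation $\partial$ of the ring $F[t]$ such that, for all $j$,
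\[
\phi(\theta_j)\equiv\partial(B_j)\pmod{B_j},\qquad
\phi_0\equiv\partial b_0\pmod{b_0},\qquad
\phi_1\equiv\partial b_1\pmod g .
\]
The polynomial $B$ is logarithmic, with $\partial=0$. By \eqref{eq:chain}, so is $\partial B$ whenever $B_j$ divides $\partial\theta_j$ for all $j$. This covers $X_jB$ and $Y_jB$. The polynomial $\phi=Z_zB+E_z$ is logarithmic too, because
\[
\phi(\theta_j)=Z_z(B_j)-\frac{B'(z)}{\theta_j-z}B_j,\qquad \phi_0=Z_zb_0,\qquad \phi_1=Z_zb_1-b_0B'(z).
\]

Let $\pi\in F[t]$ be an irreducible factor of $b_0B_1\cdots B_\nu$, let $\ord$ be its valuation, and let $M=\ord(b_0B_1\cdots B_\nu)$. We claim that, for every logarithmic $\chi$,
\begin{equation}\label{eq:ord}
\ord\Delta(\chi)\ge M+\ord g-1 .
\end{equation}
Give the linear forms $\phi\mapsto\phi(\theta_j)$, $\phi\mapsto\phi_0$ and $\phi\mapsto\phi_1$ the weights $\ord B_j$, $\ord b_0$ and $\ord g$. The weights add up to $M+\ord g$. The forms of positive weight vanish on $B$ modulo $\pi$, which is a non-zero binary form of degree $e$. They express vanishing at distinct points of $\PP^1(F)$, to order two at $(1:0)$ if $\ord g>0$. So there are at most $e$ of them, and they are linearly independent over $F$.

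Complete them to a basis of linear forms defined over $F$, and use this basis for the columns of $\Delta(\chi)$. This multiplies the determinant by a non-zero element of $F$. Let $\psi$ be one of the forms, of weight $m>0$, and write $\psi(B)=\pi^mq$ with $q\in F[t]$. If the row $\phi$ is logarithmic with derivation $\partial_\phi$, then
\[
\psi(\phi)\equiv\partial_\phi(\pi^mq)\equiv m\,\pi^{m-1}q\;\partial_\phi\pi\pmod{\pi^m}.
\]
So, after division by $\pi^m$, the column of $\psi$ is the sum of a column over $F[t]$ and of $mq/\pi$ times the column $(\partial_\phi\pi)_\phi$. The latter column does not depend on $\psi$. By multilinearity, the divided determinant has at most a simple pole at $\pi$. This proves \eqref{eq:ord}.

We now combine \eqref{eq:prop} and \eqref{eq:ord}, and compute $\cL(\chi)$ with \eqref{eq:diff}.
\begin{itemize}
\item If $\pi$ divides $g$, take $\chi=\partial_tB$. Then $\cL(\chi)=1$ and $\ord g\ge1$.
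\item If $\pi$ divides $b_0$ but not $b_1$, take $\chi=(t\,\partial_t+\sum_j\omega_j\partial_{\omega_j})B$. By \eqref{eq:main}, $\cL(\chi)=b_1/b_0$, which has a pole at $\pi$.
\item If $\pi$ does not divide $b_0$, it divides some $B_j$. Take $\chi=\partial_{\omega_j}B$. Then $\cL(\chi)=-b_0/B_j$, which has a pole at $\pi$.
\end{itemize}
In each case $\chi$ is logarithmic, and $\ord J=\ord\Delta(\chi)-\ord\cL(\chi)\ge M$.
\end{proof}

\begin{proposition}\label{prop:deltalow}
If $2r\ge D+3$ and $5r\le3D+1$, then $\delta(f_{D,r})=D-r+1$.
\end{proposition}

\begin{proof}
As $\nu=D-r$ and $e=2r-D$, the hypotheses say that $e\ge3$ and $\nu\ge2e-1$. In particular $e<\nu$. If $\delta(f_{D,r})\le\nu$, then \eqref{eq:degBj} and Lemmas~\ref{lem:deg} and~\ref{lem:div} give
\[
\nu h+h_0\le\deg_tJ\le(2e-1)h+h_0-1,
\]
a contradiction. So $\delta(f_{D,r})\ge\nu+1$, and \eqref{eq:old} gives equality.
\end{proof}

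\begin{theorem}\label{thm:delta}
Let $D/2+1\le r\le D$. Then $D-r\le\delta(D,r)\le D-r+1$. Moreover:
\begin{enumerate}
\item If $r=D/2+1$, then $\delta(D,r)=D-r+1$, and a form over $\QQ$ attains this value.
\item If $D/2+1<r\le(3D+1)/5$, then $\delta(D,r)=D-r+1$, and $f_{D,r}$ attains this value.
\item If $2D/3<r\le D-3$, then $\delta(D,r)=D-r$, and a form over $\QQ$ attains this value.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:old}. Proposition~\ref{prop:Q} gives the lower bound, which is trivial for $r=D$, and it also gives (1). Part (2) is Proposition~\ref{prop:deltalow}. Part (3) follows from Propositions~\ref{prop:deltaup} and~\ref{prop:Q}.
\end{proof}

\begin{remark}
The theorem does not decide between the two values when $r>D/2+1$ and either $(3D+1)/5<r\le2D/3$ or $r\ge D-2$. The inequality $\nu\ge2e-1$ is a natural limit for an argument carried out over the splitting field $F$. If $e<\nu\le2e-2$, take
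\[
B=\prod\nolimits_{j\le e}(x-\theta_j)+\varepsilon\prod\nolimits_{j>e}(x-\theta_j).
\]
Then \eqref{eq:main} is linear in $1/\varepsilon$, so it has a solution over $F(t)$. To extend (2), one would have to make stronger use of the fact that $B$ is defined over $F_0(t)$.
\end{remark}

\subsection{Arithmetic complexity}\label{sec:arith}

The smaller algebraic degree does not increase the arithmetic bound of \citet{bfpt}.

\begin{proposition}
Let $2D/3<r\le D-3$. Starting from $f$, one run of Algorithm~\ref{alg} takes $O(\mathtt M(D)\log D)$ operations in $\K$. This includes testing whether its choices were successful.
\end{proposition}

\begin{proof}
We compute $P_v$ and $P_w$ within this bound by \citet[Section~4.2]{bfpt}. A square-free factorization of $P_v$ gives $U$, $T$ and $m$. The rest is a product of at most $D$ linear forms and a constant number of Taylor shifts, products, divisions and modular inversions in degree $O(D)$. The run is successful if $B_0C$ is invertible in $R$, $A_1(x_0)\ne0$ and $Q$ is square-free, which we test by an evaluation and by gcd computations. Each of these operations costs $O(\mathtt M(D)\log D)$ \citep{gg}.
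\end{proof}

\begin{thebibliography}{99}

\bibitem[Bagshaw(2022)]{bagshaw}
Bagshaw, C., 2022. Square-free smooth polynomials in residue classes and generators of irreducible polynomials. arXiv:2201.06663.

\bibitem[Bajaj(1988)]{bajaj}
Bajaj, C., 1988. The algebraic degree of geometric optimization problems. Discrete \& Computational Geometry 3, 177--191.

\bibitem[Bannister et~al.(2015)]{bdeg}
Bannister, M.~J., Devanny, W.~E., Eppstein, D., Goodrich, M.~T., 2015. The Galois complexity of graph drawing. Journal of Graph Algorithms and Applications 19, 619--656.

\bibitem[Bender et~al.(2018)]{bfpt}
Bender, M.~R., Faug\`ere, J.-C., Perret, L., Tsigaridas, E., 2018. A nearly optimal algorithm to decompose binary forms. arXiv:1810.12588.

\bibitem[Clemens(1986)]{clemens}
Clemens, H., 1986. Curves on generic hypersurfaces. Annales scientifiques de l'\'Ecole Normale Sup\'erieure 19, 629--636.

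\bibitem[Comas and Seiguer(2011)]{comas}
Comas, G., Seiguer, M., 2011. On the rank of a binary form. Foundations of Computational Mathematics 11, 65--78.

\bibitem[Ein(1988)]{ein}
Ein, L., 1988. Subvarieties of generic complete intersections. Inventiones Mathematicae 94, 163--169.

\bibitem[Engler and Prestel(2005)]{ep}
Engler, A.~J., Prestel, A., 2005. Valued Fields. Springer.

\bibitem[von~zur Gathen and Gerhard(2013)]{gg}
von zur Gathen, J., Gerhard, J., 2013. Modern Computer Algebra. Cambridge University Press.

\bibitem[Helmke(1992)]{helmke}
Helmke, U., 1992. Waring's problem for binary forms. Journal of Pure and Applied Algebra 80, 29--45.

\bibitem[Matsumura(2022)]{matsumura}
Matsumura, H., 2022. Quadrature formulas for Bessel polynomials. arXiv:2205.00464.

\bibitem[P\'al(2004)]{pal}
P\'al, A., 2004. Solvable points on projective algebraic curves. Canadian Journal of Mathematics 56, 612--637.

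\bibitem[Reznick(2013)]{reznick}
Reznick, B., 2013. On the length of binary forms. In: Quadratic and Higher Degree Forms. Springer, pp.~207--232. Numbering as in arXiv:1007.5485.

\bibitem[Reznick and Tokcan(2017)]{rt}
Reznick, B., Tokcan, N., 2017. Binary forms with three different relative ranks. Proceedings of the American Mathematical Society 145, 5169--5177.

\bibitem[Sawa and Uchida(2020)]{su}
Sawa, M., Uchida, Y., 2020. Algebro-geometric aspects of the Christoffel--Darboux kernels for classical orthogonal polynomials. Transactions of the American Mathematical Society 373, 1243--1264.

\bibitem[Voisin(1996)]{voisin}
Voisin, C., 1996. On a conjecture of Clemens on rational curves on hypersurfaces. Journal of Differential Geometry 44, 200--213.

\end{thebibliography}

\end{document}
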